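# Stationary Gaussian fields with local covariance and concentration graphs: a classification, and an obstruction in dimension seven

Claude

*Autonomous unpublished manuscript*

**Résumé :** Nous classifions les champs gaussiens vectoriels stationnaires sur $\mathbb Z^d$ dont les matrices de covariance et de concentration sont toutes deux de portée finie, à ajout de bruit blanc et à changement de variables linéaire, local et stationnaire près. Les classes forment un groupe fini, que nous calculons. Ce groupe est nul si et seulement si $d\le 6$. En dimension 7, nous construisons un champ qu'aucun changement de variables linéaire, local et périodique ne rend fidèle à l'un de ses deux graphes.

**Abstract :** We study stationary vector-valued Gaussian fields on $\mathbb Z^d$ whose covariance and concentration matrices both have finite range. Such a field is unfaithful to both of its graphs unless it splits into bounded independent blocks. We determine when a linear change of variables, of finite range and with a finite-range inverse, removes this unfaithfulness. Up to stationary changes of variables and the addition of white noise, these fields form a finite abelian 2-group, which we compute for every $d$. It is zero if and only if $d\le 6$. One component of this group is the exact obstruction to reaching a faithful field by a periodic change of variables. We give an explicit obstructed field on $\mathbb Z^7$ whose two graphs coincide. On a torus of side $\ell\ge5$, every square root of its covariance matrix links variables at distance at least $\ell/4$.

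**Key Words :** Graphical models, faithfulness, concentration graphs, covariance graphs, spectral factorization, Hermitian forms

High dimensional Gaussian models are usually made tractable by placing zeros in the covariance matrix or in its inverse. Malouche and Rajaratnam [11] showed that, under *faithfulness*, the two kinds of sparsity exclude each other: faithfulness to one of the two graphs makes every connected component of the other complete. A faithful distribution with two sparse graphs is thus a collection of small independent blocks.

Unfaithful distributions with two sparse graphs are plentiful, and their estimation and geometry have been studied by Macnamara *et al.* (2021) and Boege *et al.* (2023). The obvious way to produce one is to apply a local linear map with a local inverse to independent variables. The unfaithfulness then comes only from the choice of coordinates. We ask whether this is the only way, and we answer the question for stationary fields on lattices of every dimension.

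On $\mathbb Z$ the answer is yes, by the matrix Fejér–Riesz theorem (Rosenblatt (1958)); see also Strang (2010) on banded matrices with banded inverses. From dimension two on, spectral factorization fails in general, which is why conditional autoregressions are more general than simultaneous ones (Besag (1974)). Dritschel (2004) factors every strictly positive matrix trigonometric polynomial, but his factor is rectangular and so is not a change of variables. The analogous problem for ordinary polynomials has a negative answer in two variables (Parimala (1978)), for reasons tied to the non-compactness of $\mathbb R^2$.

In physics the question takes another form: is the image of a finite-range projection spanned by compactly supported orthonormal *Wannier functions*? Sathe *et al.* (2021) proved this in dimension one and in special cases beyond it. Read (2017) found obstructions to compact support coming from non-trivial vector bundles. The bundles underlying our fields are all trivial, so the obstruction found here is of a different kind.

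Let us define the objects. Let $V=\mathbb Z^d\times\{1,\dots,n\}$, and call $x$ the *site* of $(x,i)$. A matrix indexed by $V$ has *range* at most $r$ if its entries vanish between sites at sup-distance greater than $r$. It is *periodic* if it commutes with the translations of $\ell\mathbb Z^d$ for some $\ell$, and *stationary* if one can take $\ell=1$.

A centred real Gaussian field $\mathbf X=(X_v,\ v\in V)$ is *bi-local* if its covariance matrix $\Sigma$ is stationary of finite range and has an inverse of the same kind. The non-zero off-diagonal entries of $\Sigma$ are the edges of the *covariance graph* $G_0$. Those of $\Sigma^{-1}$ are the edges of the *concentration graph* $G$. A field is *concentration faithful* if, for all disjoint $A,B,S\subseteq V$,

$$\mathbf X_A\perp\!\!\!\perp \mathbf X_B\mid \mathbf X_S\ \Rightarrow\ S\text{ separates }A\text{ and }B\text{ in }G,$$

and *covariance faithful* if

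$$\mathbf X_A\perp\!\!\!\perp \mathbf X_B\mid \mathbf X_{V\setminus(A\cup B\cup S)}\ \Rightarrow\ S\text{ separates }A\text{ and }B\text{ in }G_0 .$$

A *local change of variables* is a map $\mathbf X\mapsto T\mathbf X$, where $T$ and $T^{-1}$ are periodic matrices of finite range. *White noise* is a field of independent standard normal variables. To *adjoin* white noise is to add a fixed number of such variables at every site, independently of $\mathbf X$.

Two bi-local fields are *equivalent* if, after adjoining white noise to each, a stationary local change of variables carries the law of one to the law of the other. Let $\mathcal G_d$ be the set of classes. Classes are added by placing independent fields side by side, and white noise is the zero class. For $k\ge1$ put

$$\Gamma_k=\begin{cases}\mathbb Z/2 & \text{if } k\equiv 0,7 \pmod 8,\\ \mathbb Z/2^{(k-3)/2} & \text{if } k\equiv 1 \pmod 8,\ k\ge 9,\\ \mathbb Z/2^{(k-5)/2} & \text{if } k\equiv 5\pmod 8,\\ 0&\text{otherwise.}\end{cases}$$

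Thus $\Gamma_1=\dots=\Gamma_6=0$, $\Gamma_7=\Gamma_8=\mathbb Z/2$ and $\Gamma_9=\mathbb Z/8$.

**Theorem 1.** For every $d\ge 1$, $\mathcal G_d$ is a finite abelian group, and

$$\mathcal G_d\cong\bigoplus_{k=1}^d\Gamma_k^{\binom dk}.\tag{1}$$

In particular, all bi-local fields on $\mathbb Z^d$ are equivalent to white noise if and only if $d\le 6$.

Let $\tau(\mathbf X)\in\Gamma_d$ be the component with $k=d$ of the class of $\mathbf X$, under the isomorphism constructed below.

**Theorem 2.** Let $\mathbf X$ be a bi-local field on $\mathbb Z^d$. The following are equivalent.

i. $\tau(\mathbf X)=0$.

ii. A local change of variables turns $\mathbf X$ into white noise, with nothing adjoined.

iii. A local change of variables makes $\mathbf X$ concentration faithful, possibly after adjoining white noise.

iv. A local change of variables makes $\mathbf X$ covariance faithful, possibly after adjoining white noise.

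These properties hold for all bi-local fields on $\mathbb Z^d$ if and only if $d\le 6$ or $d\equiv 2,3,4,6\pmod 8$.

The obstruction is visible in finite graphical models, with no invariance required of the change of variables. Let $\Sigma_\ell$ be the covariance matrix on the torus $(\mathbb Z/\ell)^d$ obtained by summing the entries of $\Sigma$ over congruent displacements. Its two graphs have bounded degree, and its condition number is bounded, uniformly in $\ell$.

**Theorem 3.**

i. Let $\mathbf X$ be bi-local with $\tau(\mathbf X)\neq0$, let $\Sigma$ and $\Sigma^{-1}$ have range at most $r$, and let $\ell>2r$. Then every real square matrix $T$ with $TT'=\Sigma_\ell$ or $TT'=\Sigma_\ell^{-1}$ has range at least $\ell/4$.

ii. There is an explicit bi-local field on $\mathbb Z^7$ with $n=352$, $r=2$, $G=G_0$ and $\tau(\mathbf X)\ne0$.

The same proof settles the periodic form of the question about Wannier functions.

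**Theorem 4.** Consider the following statement: the image of every stationary finite-range orthogonal projection on $\ell^2(V)$ has an orthonormal basis formed by the $\ell\mathbb Z^d$-translates of finitely many finitely supported vectors, for some $\ell$.

i. With real scalars, it is true if and only if $d\le6$ or $d\equiv2,3,4,6\pmod 8$.

ii. With complex scalars, it is true if and only if $d\le 3$ or $d$ is even.

These results concern linear changes of variables only. When such a change exists, we give no bound on its range or its period.

The proofs realize a positive definite form as the orthogonal complement of a negative definite one inside a fixed indefinite form. The position of the negative part has a homotopy class, and this class determines the field up to equivalence (Lemmas 2 and 3). We then find the homotopy classes that give white noise (Lemmas 4 and 5). The powers of 2 that appear in Lemma 4 are familiar in topology; see Lusztig (1972) and Land and Nikolaus (2018).

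We work over $F=\mathbb R$ and $F=\mathbb C$ at once. For $F=\mathbb C$, the symbol $\Gamma_k$ denotes $\mathbb Z/2^{(k-3)/2}$ for odd $k\ge3$, and $0$ otherwise. Let $R_d=F[z_1^{\pm1},\dots,z_d^{\pm1}]$, regarded as a ring of functions on the torus $\mathbb T^d$, and let $C_d$ be its uniform closure. The star is the pointwise adjoint, $\|\cdot\|$ is the supremum of the operator norm, and $h>0$ means that $h$ is positive definite at every point. Matrices $h$ and $g^*hg$ are *congruent*, written $\cong$, when $g$ is invertible over $R_d$. Put $J_{p,q}=I_p\oplus(-I_q)$.

By Fourier transform, a bi-local field is a Hermitian matrix $\Sigma>0$ invertible over $R_d$. Equivalence means $\Sigma_1\oplus I_j\cong\Sigma_2\oplus I_k$ for some $j,k$. This also defines $\mathcal G_d$ for $F=\mathbb C$. We use three classical results.

**(A)** (Swan (1978), extending the Quillen–Suslin theorem.) Finitely generated projective $R_d$-modules are free.

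**(B)** (Bott periodicity; Atiyah (1966, 1968).) The group $K_0(C_d)$ is the Grothendieck group of complex vector bundles on $\mathbb T^d$. For $F=\mathbb R$, all bundles and maps are required to be compatible with an antilinear involution covering $z\mapsto\bar z$. The group $K_1(C_d)$ consists of the homotopy classes $[a]$ of invertible matrices over $C_d$, with $a$ and $a\oplus I$ identified. There are splittings

$$K_j(C_d)=K_j(C_{d-1})\oplus K_{j-1}(C_{d-1}),\tag{2}$$

compatible with complexification, in which the first projection sets $t=z_d$ equal to 1.

For $j=1$, the second summand is embedded by the map $\beta$ sending a bundle to the class of multiplication by $t$ on it. If $a$ is a polynomial in $t$, the second projection of $[a]$ is the bundle over $\mathbb T^{d-1}$ of cokernels of multiplication by $a$ on the Hardy space in the variable $t$.

Iterating (2) gives

$$K_j(C_d)=\bigoplus_{D\subseteq\{1,\dots,d\}}K_{j-|D|}(F).$$

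The *$D$-summand* consists of the classes that involve only the variables in $D$ and vanish when any one of them is set to 1. For $j\equiv0,\dots,7 \pmod 8$, the group $K_j(\mathbb R)$ is $\mathbb Z,\mathbb Z/2,\mathbb Z/2,0,\mathbb Z,0,0,0$. The group $K_j(\mathbb C)$ is $\mathbb Z$ for even $j$ and $0$ for odd $j$. Complexification is an isomorphism for $j\equiv0$ and multiplication by $\pm2$ for $j\equiv4\pmod 8$. For $F=\mathbb C$ and even $|D|$, the $D$-summand of $K_0$ has a generator $b_D$, the product of the generators attached to the consecutive pairs of $D$.

**(C)** (Novikov (1970), Ranicki (1973, 1980, 1992).) Let $L_j(R_d)$, $j\in\mathbb Z/4$, be the $L$-groups of $R_d$; by (A), their free and projective versions agree. The groups $L_0$ and $L_2$ are the Witt groups of invertible Hermitian and skew-Hermitian matrices. Products of such classes are, up to sign, Kronecker products. Two Hermitian matrices of equal size have the same class if and only if they become congruent after adding some $J_{k,k}$.

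Inclusion, together with multiplication by the symmetric signature of the circle, gives an isomorphism

$$L_j(R_{d-1})\oplus L_{j-1}(R_{d-1})\longrightarrow L_j(R_d).$$

For $j=0,1,2,3$ one has $L_j(\mathbb R)=\mathbb Z,0,0,0$ and $L_j(\mathbb C)=\mathbb Z,0,\mathbb Z,0$, with generators $(1)$ and $(i)$.

The first lemma is due to Dritschel (2004). We recall a proof to show that real coefficients are preserved.

**Lemma 1.** If $h>0$ is a Hermitian matrix over $R_d$, then $h=s^*s$ for a rectangular matrix $s$ over $R_d$.

*Proof.* Write $h=\sum h_xz^x$. For a large cube $Q$, replace each non-zero $h_x$ by $\tilde h_x=h_x|Q|/|Q\cap(Q+x)|$. The resulting matrix $\tilde h$ tends uniformly to $h$, so $\tilde h>0$ for large $Q$. The block Toeplitz matrix $H=(\tilde h_{y-x})_{x,y\in Q}$ is then positive definite, with entries in $F$. Take $s=|Q|^{-1/2}H^{1/2}(z^yI)_{y\in Q}$. ∎

Write $J=J_{p,q}$ and $\langle v,w\rangle=v^*Jw$. Let $U(J)$ be the group of square matrices $g$ over $R_d$ with $g^*Jg=J$. A semicolon denotes vertical stacking.

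A *frame* is a $(p+q)\times q$ matrix $v=(s;a)$ over $R_d$, with $a$ square, such that $\langle v,v\rangle=-I$. This says that $a^*a=I+s^*s$, so $a$ is invertible over $C_d$. Put

$$\omega(v)=[a]\in K_1(C_d),\qquad \Sigma(v)=J+2Jvv^*J.$$

The module $R_d^{p+q}$ is the direct sum of the column span of $v$ and its $J$-orthogonal complement $v^\perp$. At each point the columns of $v$ span a maximal negative subspace, so $J$ is positive definite on $v^\perp$. The form $\Sigma(v)$ is obtained from $J$ by reversing the sign on the span of $v$. Hence $\Sigma(v)>0$, and

$$\Sigma(v)\cong v^\perp\oplus I_q,\qquad \Sigma(v)^{-1}=J\Sigma(v)J,\tag{3}$$

where the second identity follows by multiplication. The standard frame $e=(0;I)$ gives $\Sigma(e)=I$.

To *pad* a frame is to add zero rows to $s$, which adds an identity block to $\Sigma(v)$. Call $v$ and $w$ *linked* if, after padding, $w=gv$ with $g\in U(J)$. This is an equivalence relation. Linked frames give the same class in $\mathcal G_d$, because $g^*\Sigma(gv)g=\Sigma(v)$.

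**Lemma 2.** Frames $v=(s;a)$ and $w=(\tilde s;\tilde a)$ with $q$ columns are linked whenever $a$ and $\tilde a$ are homotopic in $GL_q(C_d)$.

*Proof.* Pad the frames to the same size. Suppose first that $\langle v,w\rangle=-cI$ for a constant $c>0$. We use a reflection, as in Witt's cancellation theorem. For $u=v+w$ we have $\langle u,u\rangle=-2(1+c)I$ and $\langle u,v\rangle=-(1+c)I$. Therefore

$$g=-I-(1+c)^{-1}uu^*J$$

belongs to $U(J)$, and $gv=w$.

Suppose next that $\|I+\langle v,w\rangle\|\le1/2$. Put $x=-\sqrt2\,(I+\langle v,w\rangle)$. Then $3I-4x^*x>0$, so this matrix equals $y^*y$ by Lemma 1. Using two new blocks of positive coordinates, set

$$\hat v=(0;\,I;\,\sqrt2\,v),\qquad \hat w=(y;\,2x;\,2w).$$

Both are frames, and

$$\langle v,\hat v\rangle=-\sqrt2\,I,\qquad\langle \hat v,\hat w\rangle=-2\sqrt2\,I,\qquad\langle \hat w,w\rangle=-2I.$$

Three applications of the first case link $v$ to $w$.

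For the general case, consider frames with entries in $C_d$. They are exactly the matrices $(s;\,\kappa(I+s^*s)^{1/2})$ with $s$ arbitrary and $\kappa$ unitary. By polar decomposition, the hypothesis gives a path of such frames from $v$ to $w$. Choose points $v=v_0,v_1,\dots,v_m=w$ on it with $\|I+\langle v_j,v_{j+1}\rangle\|<1/2$.

Put $u_0=v$ and $u_m=w$. For $0<j<m$, choose $u_j$ over $R_d$ close to $(1+\varepsilon)v_j$. If $\varepsilon>0$ is small and the approximation is good enough, then

$$\|I+\langle u_j,u_{j+1}\rangle\|<1/2\quad(0\le j<m),\qquad -\langle u_j,u_j\rangle-I>0\quad(0<j<m).$$

Write the last matrix as $y_j^*y_j$, and append $y_j$ to $u_j$ in a block of positive coordinates reserved for the index $j$. This turns each $u_j$ into a frame over $R_d$ without changing the products $\langle u_j,u_{j+1}\rangle$. The second case links consecutive frames. ∎

Let $N_d\subseteq K_1(C_d)$ be the set of all $\omega(ge)$, with $g\in U(J_{p,q})$ and $p,q$ arbitrary.

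**Lemma 3.** The rule $\partial(\omega(v))=[\Sigma(v)]$ defines an additive map $\partial:K_1(C_d)\to\mathcal G_d$ with kernel $N_d$. In particular, $N_d$ is a subgroup.

*Proof.* By approximation and scaling, every class in $K_1(C_d)$ contains a matrix $a$ over $R_d$ with $a^*a-I>0$. Lemma 1 completes $a$ to a frame. If $\omega(v)=\omega(w)$, then Lemma 2 applies after taking direct sums with standard frames. So $\partial$ is well defined, and it respects direct sums. It vanishes on $N_d$ because $\Sigma(ge)\cong I$.

Conversely, suppose that $\Sigma(v)\oplus I_k\cong I$. By (3), once $v$ is padded with $q+k$ rows, $v^\perp$ has an orthonormal basis over $R_d$. This basis, followed by the columns of $v$, forms a matrix $g\in U(J)$ with $ge=v$. ∎

For a Hermitian matrix $h$ invertible over $R_d$, let $\nu(h)\in K_0(C_d)$ be the class of its bundle of negative eigenspaces. Any two maximal negative subbundles are isomorphic, so $\nu$ is a congruence invariant. Let $M_d$ be the subgroup generated by all the $\nu(h)$.

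**Lemma 4.**

i. $M_d$ is the direct sum of its intersections with the $D$-summands of $K_0(C_d)$. The quotient of the $D$-summand by this intersection is $\Gamma_{|D|+1}$.

ii. The map $\partial$ is onto.

*Proof.* In two variables $z=e^{i\theta}$ and $w=e^{i\varphi}$, put

$$f=1+z^{-1}+w-z^{-1}w,\qquad \eta=\begin{pmatrix}z-z^{-1}&f\\-f^*&w^{-1}-w\end{pmatrix}.$$

The matrix $\eta$ is skew-Hermitian and has real coefficients. Since $|f|^2=4-4\sin\theta\sin\varphi$, we have $\det\eta=4$. So $i\eta$ has one positive and one negative eigenvalue at every point.

The traceless part of $i\eta$ has diagonal entries $\mp(\sin\theta+\sin\varphi)$ and upper right entry $if$. After normalization it defines a map $\mathbb T^2\to S^2$. One pole has the single preimage $(\pi/2,\pi/2)$, which is regular because $|f|^2$ has a non-degenerate minimum there. The map therefore has degree $\pm1$, and the two eigenbundles of $i\eta$ have classes $1\pm b_{\{1,2\}}$.

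By (C), for $F=\mathbb R$ the group $L_2(R_2)$ is infinite cyclic, generated by the product of the two circle classes. The Chern number of $\nu(i\,\cdot)$ is a homomorphism from this group to $\mathbb Z$, with value $\pm1$ on $\eta$. So the generator is $\pm\eta$.

For $|D|=2j$, let $h_D$ be the Kronecker product of $j$ copies of $i\eta$, written in the consecutive pairs of variables of $D$, and let $h_\emptyset=(1)$. For even $j$, the coefficients of $h_D$ are real. By (C), the matrices $h_D$ form a basis of $L_0(R_d)$, where $|D|$ runs over the multiples of 4 if $F=\mathbb R$ and over the even numbers if $F=\mathbb C$.

For $j\ge1$, put $y_D=\nu(h_D)-2^{j-1}$. Setting a variable of $D$ equal to 1 produces a zero diagonal entry in one factor $\eta$. Then $h_D$ has a constant isotropic subspace of half its dimension, and this subspace projects isomorphically onto the negative bundle. Hence $y_D$ lies in the $D$-summand.

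In complex $K$-theory, the positive and negative bundles of $h_D$ have sum $2^j$. Their difference is multiplicative under Kronecker products, so it equals $\pm2^jb_D$. As the complex $K$-theory of a torus has no torsion,

$$y_D\text{ has complexification }\pm2^{j-1}b_D.\tag{4}$$

Since $\nu(J_{k,k})=k$, the map $\nu$ induces a homomorphism $L_0(R_d)\to K_0(C_d)/\mathbb Z$. So $M_d$ is generated by $1$ and the classes $y_D$.

For $F=\mathbb C$, the quotient of the $D$-summand is $\mathbb Z/2^{j-1}$ by (4). For $F=\mathbb R$, it is $\mathbb Z/2^{j-1}$ if $2j\equiv0$ and $\mathbb Z/2^{j-2}$ if $2j\equiv 4\pmod 8$, by (4) and (B). The summand with $D=\emptyset$ lies in $M_d$. The only other non-zero summands are the real ones with $|D|\equiv6,7\pmod 8$. They equal $\mathbb Z/2$ and meet $M_d$ in zero. This proves i.

Now let $\Sigma>0$ be invertible over $R_d$, of size $n$, with Witt class $\sum c_Dh_D$. Since $\nu(\Sigma)=0$, (4) gives $c_D=0$ for $D\neq\emptyset$. The signature at a point gives $c_\emptyset=n$. Thus, for some $k$,

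$$\Sigma\oplus I_k\oplus(-I_k)\cong J_{n+k,k}.$$

The image of the last $k$ basis vectors is a frame $v$ with $v^\perp\cong\Sigma\oplus I_k$. By (3), $\partial(\omega(v))=[\Sigma]$. ∎

**Lemma 5.** In the splitting (2), $N_d=N_{d-1}\oplus\beta(M_{d-1})$.

*Proof.* Clearly $N_{d-1}\subseteq N_d$. Let $g\in U(J)$, and let $E$ be a maximal negative subbundle for $J$. Applying $g$ and then projecting $J$-orthogonally onto $E$ gives an automorphism of $E$, since $gE$ is negative and $E^\perp$ is positive. The possible bundles $E$ are the graphs of strict contractions, which form a convex set. So the class of this automorphism in $K_1(C_d)$ does not depend on $E$, and it equals $\omega(ge)$.

Let $h$ be Hermitian and invertible over $R_{d-1}$. The form $h\oplus(-h)$ is hyperbolic, hence congruent to some $J_{q,q}$. Apply the preceding remark to its isometry $tI\oplus I$, taking for $E$ the sum of the negative bundles of $h$ and $-h$. The class obtained is $\beta(\nu(h))$. Therefore $\beta(M_{d-1})\subseteq N_d$.

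Conversely, let $g\in U(J)$ and $ge=(s;a)$. Setting $t=1$ shows that the first component of $[a]$ lies in $N_{d-1}$. We must show that the second lies in $M_{d-1}$. Multiplying $g$ by a power of $t$ changes it by an integer, so we may assume that $g$ is a polynomial in $t$, of degree at most $k$.

Let $[x,y]\in R_{d-1}$ be the coefficient of $t^0$ in $x^*Jy$. This form is preserved by $g$. Put $\Lambda=R_{d-1}[t]^{p+q}$. Then $R_d^{p+q}=\Lambda\oplus\Lambda^\perp$, where $\Lambda^\perp$ is spanned by the negative powers of $t$. Applying $g$ and using $g\Lambda\subseteq\Lambda$, we get an orthogonal decomposition

$$\Lambda=W\oplus g\Lambda,\qquad W=\Lambda\cap g\Lambda^\perp.\tag{5}$$

Since $g^{-1}=Jg^*J$, we have $t^k\Lambda\subseteq g\Lambda$. So $W$ is an orthogonal direct summand of the module of polynomials of degree less than $k$, on which the form has an invertible Gram matrix. By (A), $W$ is free, and its Gram matrix $h$ is invertible over $R_{d-1}$.

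Fix a point of $\mathbb T^{d-1}$. Let $H=H_+\oplus H_-$ be the Hardy space with values in $\mathbb C^p\oplus\mathbb C^q$, and let $W_+\oplus W_-$ be the splitting of the fibre of $W$ by the sign of $h$. From (5) and $t^kH\subseteq gH$ we obtain

$$H=(W_+\oplus gH_+)\oplus(W_-\oplus gH_-).$$

The two terms are orthogonal for $[\cdot,\cdot]$. The first is positive definite and the second is negative definite.

We claim that the coordinate projection $\pi:W_-\oplus gH_-\to H_-$ is bijective. It is injective because $H_+$ is positive. Its image contains $\pi(gH_-)=aH_-$, which is closed and of finite codimension, so the image is closed. A vector of $H_-$ orthogonal to the image is $[\cdot,\cdot]$-orthogonal to $W_-\oplus gH_-$. It therefore lies in the positive space $W_+\oplus gH_+$, and must be zero. This proves the claim.

Hence $\pi$ induces an isomorphism $W_-\to H_-/aH_-$. It depends continuously on the point of $\mathbb T^{d-1}$ and, for $F=\mathbb R$, commutes with conjugation. By (B), the second component of $[a]$ is $\nu(h)\in M_{d-1}$. ∎

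**Proof of Theorem 1.** By Lemmas 3 and 4, $\mathcal G_d$ is a group, isomorphic to $K_1(C_d)/N_d$. We have $N_0=K_1(F)$, as $K_1(\mathbb C)=0$ and $K_1(\mathbb R)$ is generated by $[-1]$. Lemmas 4 and 5 now show, by induction on $d$, that $N_d$ is the direct sum of its intersections with the $D$-summands. The quotient of the $D$-summand is $\Gamma_{|D|}$ for $D\ne\emptyset$, and zero for $D=\emptyset$. This gives (1), over both fields. ∎

The invariant $\tau$ is the component with $D=\{1,\dots,d\}$.

**Proof of Theorem 2.** To *block* in direction $i$ is to treat $\ell$ consecutive sites in that direction as a single site. Blocking preserves products, adjoints and direct sums. It therefore sends frames to frames, commutes with $v\mapsto\Sigma(v)$, and acts on $\mathcal G_d$.

Blocking does not affect whether $\tau$ vanishes. Indeed, permuting the variables preserves $N_d$ and permutes the $D$-summands, so we may take $i=d$. Multiplying a frame $(s;a)$ by a power of $t$ leaves $\Sigma(v)$ unchanged, so we may assume that $a$ is a polynomial in $t$. The blocked matrix then defines the same operator on the Hardy space. By (B), the second component of $[a]$ in (2) is unchanged, and so is $\tau$.

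*ii implies iii and iv.* White noise is faithful to both of its graphs.

*Each of iii and iv implies i.* We use the observation of Malouche and Rajaratnam. If the transformed field is concentration faithful, any two vertices in one component of its concentration graph are correlated. Its covariance matrix has finite range, so these components have bounded diameter. If it is covariance faithful, the same holds with the two graphs exchanged.

In both cases the covariance matrix is block diagonal, with blocks of bounded diameter. Its inverse square root is then a local change of variables producing white noise. After blocking, all the periodic matrices involved are stationary, so the blocked class of $\mathbf X$ is zero. Hence $\tau(\mathbf X)=0$.

*i implies ii.* If $\tau(\mathbf X)=0$, the class of $\mathbf X$ is a sum of classes $[\Sigma_i]$, where $\Sigma_i$ does not involve $z_i$. Blocking in direction $i$ turns $\Sigma_i$ into $\ell$ copies of itself. So blocking by $\ell=|\mathcal G_d|$ in every direction makes the class zero.

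We may thus assume that $(\mathbf X,\mathbf U)=T\mathbf Z$. Here $\mathbf U$ is adjoined white noise with $k$ variables per site, $\mathbf Z$ is white noise, and $T,T^{-1}$ are stationary of range at most $\rho$. It remains to remove $\mathbf U$. We borrow the auxiliary variables from $\mathbf X$ itself, in the spirit of the ancilla removal of Freedman *et al.* (2022).

Tile $\mathbb Z^d$ by cubes $Q$ of side $\ell$. Let $Q^\circ$ be the set of sites at distance greater than $\rho$ from the complement of $Q$. Write $\mathcal X(\cdot)$, $\mathcal U(\cdot)$ and $\mathcal Z(\cdot)$ for the spaces of finite linear combinations of the variables at the given sites.

Both $\mathcal X(Q^\circ)$ and $\mathcal U(Q^\circ)$ lie in $\mathcal Z(Q)$. Let $\mathcal Y(Q)$ be the orthogonal complement of their sum in $\mathcal Z(Q)$. The spaces $\mathcal X(Q^\circ)$ are mutually orthogonal, and each element of $\mathcal X(\mathbb Z^d)$ is orthogonal to all but finitely many of them. So there is an orthogonal decomposition

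$$\mathcal X(\mathbb Z^d)=\mathcal L\oplus\bigoplus_Q\mathcal X(Q^\circ).$$

Taking the orthogonal complement of all the $\mathcal X(Q^\circ)$ and $\mathcal U(Q^\circ)$ in $\mathcal X(\mathbb Z^d)\oplus\mathcal U(\mathbb Z^d)=\mathcal Z(\mathbb Z^d)$ gives

$$\mathcal L\oplus\bigoplus_Q\mathcal U(Q\setminus Q^\circ)=\bigoplus_Q\mathcal Y(Q).$$

For large $\ell$, the integer $m=n|Q^\circ|-k|Q\setminus Q^\circ|$ is positive. Choose an isometry from $\mathcal X(Q^\circ)$ onto $\mathcal U(Q\setminus Q^\circ)\oplus F^m$ for one cube, and translate it to the others. We obtain an isometry from $\mathcal X(\mathbb Z^d)$ onto $\bigoplus_Q(\mathcal Y(Q)\oplus F^m)$ that commutes with $\ell\mathbb Z^d$.

Hence $\mathcal X(\mathbb Z^d)$ has a periodic orthonormal basis with $n|Q|$ elements per cube. The two matrices of change of basis are periodic and have finitely supported rows, so they have finite range. This proves ii.

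The last assertion of the theorem lists the dimensions with $\Gamma_d=0$. The equivalence of i and ii used only inner products, so it also holds for $F=\mathbb C$. ∎

**Proof of Theorem 3.** i. Since $\Sigma=\Sigma\,\Sigma^{-1}\Sigma$, the matrices $\Sigma$ and $\Sigma^{-1}$ are congruent and have the same invariant. It suffices to treat $\Sigma$.

Folding onto the torus respects products and transposes of $\ell\mathbb Z^d$-periodic matrices of finite range. It is a bijection between the matrices of range less than $\ell/2$ on the two sides. Suppose that $TT'=\Sigma_\ell$ and that $T$ has range less than $\ell/4$, and lift $T$ to a periodic matrix $\tilde T$. Then $\tilde T\tilde T'-\Sigma$ has range less than $\ell/2$ and folds to zero, so it vanishes.

After blocking, $\tilde T$ is a square matrix over $R_d$ whose determinant divides the unit $\det\Sigma$. So $\tilde T^{-1}$ is a local change of variables turning $\mathbf X$ into white noise. This contradicts Theorem 2.

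ii. Let $\gamma_1,\dots,\gamma_7$ be anticommuting real symmetric $16\times16$ matrices with $\gamma_j^2=I$. They form an irreducible real Clifford module. With $z_j=e^{i\theta_j}$, put $u_j=1+\cos\theta_j$ and $\mu=1-\sum_j u_j$. Define

$$a=\mu I+\tfrac12\sum_{j=1}^7(z_j-z_j^{-1})\gamma_j,\qquad s=\Big(\tfrac1{\sqrt2}(1+z_i)(1+z_j)I_{16}\Big)_{i<j},$$

where the 21 blocks of $s$ are stacked. The matrix $a$ is the Wilson–Dirac symbol of lattice field theory. As $\sin^2\theta_j=2u_j-u_j^2$,

$$a^*a=\Big(\mu^2+\sum_j\sin^2\theta_j\Big)I=\Big(1+2\sum_{i<j}u_iu_j\Big)I=I+s^*s.$$

So $v=(s;a)$ is a frame with real coefficients. Take the field with covariance

$$\Sigma(v)=\begin{pmatrix}I+2ss^*&-2sa^*\\-2as^*&2aa^*-I\end{pmatrix}.$$

This matrix has size 352 and range 2. By (3), its inverse differs from it only in the signs of the off-diagonal blocks, so $G=G_0$.

Give $S^7$ the involution $(x_0,x)\mapsto(x_0,-x)$. By the Clifford module description of Bott periodicity (Atiyah *et al.* (1964), Atiyah (1966)), the matrix $x_0I+i\sum x_j\gamma_j$ generates the reduced $K_1$-group of this sphere, which is $K_{-6}(\mathbb R)=\mathbb Z/2$.

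Up to a positive factor, $a$ is the pull-back of this matrix by the normalized map $(\mu,\sin\theta_1,\dots,\sin\theta_7)$. The pole $(1,0)$ has the single preimage $(\pi,\dots,\pi)$, which is regular. The map is therefore equivariantly homotopic to one that collapses the subtori $z_j=1$ to the opposite pole and is a homeomorphism elsewhere. Hence $[a]$ generates the summand with $D=\{1,\dots,7\}$. This summand maps isomorphically onto $\Gamma_7$, so $\tau\neq0$. ∎

**Proof of Theorem 4.** A stationary finite-range orthogonal projection is a matrix $P=P^*=P^2$ over $R_d$. The finitely supported vectors in its image form the module $PR_d^n$, which is free by (A). Since this module is an orthogonal direct summand of $R_d^n$, its Gram matrix $\Sigma>0$ is invertible over $R_d$. Every such $\Sigma$ arises in this way: write $\Sigma=s^*s$ by Lemma 1, and take $P=s\Sigma^{-1}s^*$.

A finitely supported vector is orthogonal to all but finitely many members of a basis of the required kind. Such a basis is therefore the same thing as a periodic orthonormal basis of $PR_d^n$. By the equivalence of i and ii in Theorem 2, it exists if and only if $\tau(\Sigma)=0$. Thus the statement holds in dimension $d$ exactly when $\Gamma_d=0$, which gives the two lists. ∎
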